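# The Exact Number of Dummy Documents That Stabilize a Content Creation Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Publishers who compete for the top rank on several queries may never settle on stable content. Nachimovsky and Tennenholtz showed that a ranker facing $n$ publishers can restore a pure Nash equilibrium by planting at most $n$ static documents, and they stated tight bounds on the enrichment required. We determine the exact minimum number of documents in their model, for every number $m>n$ of queries and every peak $p$ of a score function that is strictly increasing up to its peak. The minimum can lie far below the stated bounds: in one family of games, a single document suffices where more than $n/5$ were claimed necessary. We also determine exactly when some corpus makes every best-response dynamics reach a welfare-maximizing equilibrium, with no fairness assumption, and we find the smallest such corpus. In all remaining cases, at most $n$ documents and a simple rule for choosing among best responses give convergence within $4n$ steps.

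## 1 Introduction

Authors of documents adapt their content to the algorithm that ranks it. This competition is commonly modeled as a game, and a basic goal of the system designer is that the game have a pure Nash equilibrium that the authors reach on their own (Ben-Basat, Tennenholtz, and Kurland 2017; Ben-Porat, Rosenberg, and Tennenholtz 2019). One way to achieve this is to redesign the ranker (Ben-Porat and Tennenholtz 2018; Reinman et al. 2026).

Nachimovsky and Tennenholtz (2025), henceforth NT, proposed to keep the ranker and enrich the corpus with static documents. They work in the multiple-queries game of Nachimovsky et al. (2024), a Colonel Blotto game (Borel 1921) in which each publisher divides a document among queries. The static documents act as reserve prices. Related Blotto research treats multiplayer mixed equilibria (Boix-Adserà, Edelman, and Jayanti 2021), pre-allocated resources (Vu and Loiseau 2021), and equilibrium computation (Pollatos and Kontogiannis 2026). To our knowledge, the bounds of NT are the best available for corpus enrichment.

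Those bounds leave two questions open. The first is how many documents are really needed. NT bound the sum of the reserve prices, and their argument does not account for the weight that publishers place on queries they lose. Such weight protects a query just as a static document does, at no cost to the designer. The second question is when publishers find the equilibrium. NT prove convergence only for large peaks, and only for publishers who break ties among best responses in favor of their worst-off victim.

We answer both questions for $m>n\ge2$ and scores that are strictly increasing up to the peak. Our contributions are as follows:

- We give a formula for the minimum number of static documents that yields a pure equilibrium (Theorem 4.1). For medium peaks it can be smaller than the bound stated by NT by a factor of order $n$. For large peaks it is smaller by at most one document. The lower bound covers all pure equilibria, including those in which static documents win queries.
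- We find the minimum number of documents that yields a welfare-maximizing equilibrium (Corollary 4.2).
- We characterize the parameters for which some corpus makes all best-response dynamics converge to a welfare-maximizing equilibrium, and we find the size of the smallest such corpus (Theorem 5.1). The positive cases include all peaks below the range treated by NT. In the negative cases, no corpus can replace a behavioral assumption.
- For the negative cases, we prove convergence within $4n$ steps under a rule modeled on the best-response algorithm of NT (Theorem 5.2). The previous rate was $O(\min\{m,n^2\})$.

## 2 Model

### 2.1 Documents and Scores

There are $n\ge2$ players and a set $Q$ of $m>n$ queries. A document is a vector $d\in[0,1]^m$ with $\sum_jd^j\le1$. We call $d^j$ its *bid* on query $j$. Its score for $j$ is $f(d^j)$, where $f$ has its peak at $p\in(0,1]$.

We assume that $f$ is strictly increasing on $[0,p]$, as the outbidding arguments of NT also require. We also assume that every score attained above $p$ is attained on $[0,p]$. This holds, for example, if $f$ is constant after the peak, or if it is continuous with $f(0)=0$. A bid above $p$ can then be replaced by a cheaper bid with the same score. We therefore take all bids in $[0,p]$ and compare them directly.

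### 2.2 Corpus-Enriched Ranking Game

The mediator adds a set $T$ of static documents, which we call the *corpus*. It induces the *thresholds* $t_j=\max_{d\in T}d^j$, with $t_j=0$ if $T$ is empty. Note that $\|t\|_1\le|T|$.

Each player $i$ writes a document $d_i$. The *value* of query $j$ in the profile $s=(d_1,\dots,d_n)$ is
$$w_j=\max\{t_j,d_1^j,\dots,d_n^j\}.$$
Player $i$ *wins* $j$ if $d_i^j=w_j$. Thus, as in NT, a tie with a static document goes to the player. Each query pays one unit, split equally among its winners, and a player's utility is its total payment. Throughout, "equilibrium" means pure Nash equilibrium.

## 3 Preliminaries

We use the parameters
$$k=\lfloor m/n\rfloor,\qquad K=k+1,\qquad r=m-nk,\qquad b=\lfloor1/p\rfloor,\qquad\sigma=1-bp.$$
A player can afford $b$ bids at the peak, and then has $\sigma<p$ left over.

Without enrichment, an equilibrium exists iff $2m\le n(b+1)$ (Nachimovsky et al. 2024). For the other parameters, Theorems 6.1 and 6.2 of NT state that an equilibrium in which players win all queries can be obtained exactly when
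$$
\begin{array}{ll}
\|t\|_1>n\sigma+p\,(2m-n(b+1)), & p\le1/K,\\
\|t\|_1\ge(m-n)/K, & p>1/K,\ r=0,\\
\|t\|_1>(m-n)/K, & p>1/K,\ 1\le r\le n-2,\\
\|t\|_1>(m-n+1)/K, & p>1/K,\ r=n-1.
\end{array}\tag{1}
$$
We quote these results only for comparison. Our proofs do not rely on them.

**Notations.** Let $J_i$ be the set of queries won by $i$. A query is *solo* if it has one winner and *tied* if it has several. A player is *tied* if it wins a tied query. A query is *open* if no player bids $p$ on it. We write
$$c_{ij}=\max\{t_j,\max_{a\ne i}d_a^j\},\qquad\mu_i=\min_{j\notin J_i}w_j,\qquad\ell_i=\sum_{j\notin J_i}d_i^j,$$
with $\min\emptyset=\infty$. These are the *price* of $j$ for $i$, the lowest value among the queries that $i$ does not win, and the total of its losing bids.

## 4 Minimal Corpus Enrichment

### 4.1 Equilibrium

Let $N(n,m,p)$ be the least size of a corpus for which the game has an equilibrium.

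**Theorem 4.1.** *For all $m>n\ge2$ and $p\in(0,1]$,*
$$
N(n,m,p)=\begin{cases}
\max\left\{0,\left\lceil\dfrac{2m-n(b+1)}{b}\right\rceil\right\}, & p\le1/K,\\[3mm]
\left\lceil\dfrac{m-n}{K}\right\rceil, & p>1/K,\ r\le n-2,\\[3mm]
\left\lceil\dfrac{m-n+1}{K}\right\rceil, & p>1/K,\ r=n-1.
\end{cases}
$$
*Moreover, some corpus of this size admits an equilibrium in which every query is won by a player.*

All proofs appear in the appendices. The construction starts from the balanced profiles of Nachimovsky et al. (2024) and from the observation of NT that a tied query needs no threshold. The new step, for $p\le1/K$, is to let each player put its leftover $\sigma$ on a solo query of the next player. That query then needs no threshold either.

Here is the equilibrium for $n=4$, $m=7$ and $p=0.4$, with one row per query:
$$
[s\,|\,t]=\left[\begin{array}{cccc|c}
0.4&0.4&0&0&0\\
0.4&0.2&0&0&0\\
0&0.4&0.2&0&0\\
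0&0&0.4&0.2&0\\
0&0&0.4&0&0.4\\
0.2&0&0&0.4&0\\
0&0&0&0.4&0.4
\end{array}\right].
$$
Player 3 could reach an additional query by lowering its bid on the fourth query to $0.2$. It would gain $1/2$ there, but lose $1/2$ to player 4. The thresholds have norm $0.8$ and fit in one document, whereas (1) demands a norm above $1.6$.

More generally, let $n\ge4$ be even, $m=3n/2+1$ and $p=2/5$. Then $N=1$, while (1) demands more than $(n+4)/5$ documents. The necessity claim in the first line of (1) is therefore false. For $p>1/K$ the correction is small: the strict inequalities in (1) are unnecessary, which saves one document when their right-hand side is an integer.

The lower bound has to allow for every use of losing bids. For $p\le1/K$, we weight thresholds so that a losing bid has weight zero and a document has weight at most $b$. For $p>1/K$, we show that the thresholds sum to at least the total value of some $m-n$ queries, and that any $K$ queries have total value at least one.

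### 4.2 Social Welfare

NT measure welfare by $-\max_j(p-w_j)$, where a query that no player wins counts as having value zero. Let
$$\rho=\min\left\{p,\frac1{\lceil m/n\rceil}\right\}.$$
If players win all queries, one of them wins at least $\lceil m/n\rceil$, so some value is at most $\rho$. We call a profile *optimal* if every query is won by a player with a bid of at least $\rho$. These profiles maximize both welfare and the publishers' total exposure.

**Corollary 4.2.** *The least size of a corpus that admits an optimal equilibrium is $N(n,m,p)$, unless $r=0$ and $p>1/K$. In that case it is $\lceil(m-n)/k\rceil$.*

## 5 Best-Response Dynamics

In a *step*, one player switches to a best response that strictly raises its utility. A *path* is a sequence of steps. The initial profile, the order of the players and the choice among best responses are all arbitrary.

**Definition 1 (Convergent Corpus).** A corpus is *convergent* if every path is finite and every equilibrium is optimal.

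Let $\kappa=\lfloor1/\rho\rfloor$. The *uniform corpus* sets every threshold to $\rho$. It consists of $\lceil m/\kappa\rceil\le n$ documents.

**Theorem 5.1.** *A convergent corpus exists iff*
$$p\le\frac1{\lceil m/n\rceil},\qquad\text{or}\qquad r\in\{0,n-1\},\qquad\text{or}\qquad m=2n-2.$$
*In these cases the uniform corpus is convergent, and no convergent corpus has fewer than $\lceil m/\kappa\rceil$ documents. Under the uniform corpus, paths in these cases have length at most*

1. *$n^2\min\{b,m\}$ if $p\le1/\lceil m/n\rceil$, and at most $n+2b$ if in addition $nb<2m$;*
2. *$n+3$ if $p>1/\lceil m/n\rceil$.*

For $p\le1/\lceil m/n\rceil$, the uniform corpus turns the game into a matroid congestion game. Convergence of such games is classical (Rosenthal 1973; Ackermann, Röglin, and Vöcking 2008), and we only add explicit bounds. The condition $nb<2m$ holds whenever such a game needs enrichment to have an equilibrium. For the impossibility, we show that all thresholds must be at least $\rho$, and that two players can then fight forever.

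### 5.1 Convergence in Linear Time

The cases excluded by Theorem 5.1 have $p>1/K$ and $r\ge1$, so $\rho=1/K$. Fix the uniform corpus. A player *claims* a query if it bids at least $\rho$ on it. From the viewpoint of player $i$, a query is *free* if no rival claims it. A rival is *secure* if it claims $K$ queries, at least $k$ of which are claimed by no other rival of $i$.

**Definition 2 (Considerate Player).** A *considerate* player with $x$ free queries moves as follows.

- It bids $\rho$ on $\min\{x,K\}$ free queries.
- If $x\in\{k-1,k\}$, it picks $K-x$ distinct secure rivals. It ties with each of them on one query that no other rival claims.
- If $x\le k-2$, it picks $k-x$ distinct secure rivals. It outbids each of them on one query that no other rival claims.

All its other bids are zero.

This rule is a variant of Algorithm 1 of NT. Lemma B.1 shows that it is always feasible and is a best response, so it only selects among moves of equal utility.

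**Theorem 5.2.** *Let $p>1/K$ and $r\ge1$. Under the uniform corpus, every path of considerate players has fewer than $4n$ steps, and every equilibrium is optimal.*

The linear rate cannot be improved, since from the all-zero profile every player must move.

## 6 Discussion

The number of documents needed for stability is now known exactly. So is the number needed for convergence to an optimal equilibrium under arbitrary best responses, whenever such convergence is possible. The two can differ greatly: for even $n\ge4$, $m=3n/2+1$ and $p=2/5$, they are $1$ and $\lceil m/2\rceil$.

Theorem 5.2 concerns considerate players, and we do not claim its rate for every player that is fair in the sense of NT. We leave open whether some rule for selecting best responses converges under the minimal corpus of Theorem 4.1. Unequal budgets and unequal query weights are also outside our analysis.

## A Omitted Proofs from Section 4

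We begin with properties of an arbitrary equilibrium under an arbitrary corpus.

**Lemma A.1.** *In every equilibrium, the following hold for every player $i$.*

*(a) If $i$ is tied at $j$, then $w_j\le\mu_i$.*

*(b) If $i$ has a tie below the peak, then $\ell_i=0$, its winning bids sum to one, and $t_j=w_j$ on its solo queries. If it has two ties below the peak, it has no third tie.*

*(c) If $J_i\ne Q$, then $\sum_{j\in J_i}c_{ij}+\mu_i\ge1$.*

*(d) If $i$ has a tie at the peak, then at most one query is open, and $i$ is tied at that query if it exists.*

*Proof.* (a) Otherwise $i$ moves its bid from $j$ to a query of smaller value outside $J_i$. It loses at most $1/2$ and gains $1$.

(b) Any increase of the tied bid gains at least $1/2$. Hence $i$ has no unused budget, no positive losing bid, and no solo bid above its price. On a solo query the rivals bid less than $w_j$, so $c_{ij}=w_j$ forces $t_j=w_j$.

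Suppose that $i$ has at least three ties, two of them below the peak. If some tie has positive value, $i$ withdraws a tied bid of highest value and raises two remaining ties that are below the peak. It loses at most $1/2$ and gains at least $1$. If all its ties have value zero, it withdraws a positive solo bid and raises three ties. It loses at most $1$ and gains at least $3/2$.

(c) Otherwise, for small $\epsilon>0$, player $i$ can bid $\min\{w_j,c_{ij}+\epsilon\}$ on each $j\in J_i$ and bid $\mu_i$ on a cheapest query outside $J_i$. It keeps all its shares and gains a new one.

(d) If an open query were outside $J_i$, player $i$ could move its tied peak bid there and win alone. The same holds for a player tied with $i$ at the peak. So every open query is a tie of $i$ below the peak, and (b) allows only one. ∎

**Lemma A.2.** *Let $b<m$. If some equilibrium has no open query or has a tie at the peak, then $b|T|\ge2m-n(b+1)$.*

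*Proof.* By Lemma A.1(d), the number $e$ of open queries is $0$ or $1$. An open query, if there is one, is tied.

Every player has exactly $b$ peak bids. For a winner of the open query, this holds because its winning bids sum to one and exactly one of them is below $p$. Any other player wins only at the peak, and with fewer than $b$ wins it could add another. Consequently, every bid below the peak is at most $\sigma$.

Let $\beta_i$ be the number of solo queries of $i$. The $nb$ peak bids cover $m-e$ queries, so
$$\sum_i\beta_i\ge2(m-e)-nb.$$

We weight thresholds in the manner of the dual feasible functions of bin packing (Fekete and Schepers 2001). Put
$$\phi(z)=\frac{\max\{0,z-\sigma\}}{p-\sigma}\in[0,1].$$
Every document $d$ satisfies $\sum_j\phi(d^j)\le b$. This is clear if at most $b$ entries exceed $\sigma$. Otherwise the sum is at most $(1-(b+1)\sigma)/(p-\sigma)=b$. Hence $\sum_j\phi(t_j)\le b|T|$.

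By Lemma A.1(b), the solo thresholds of a winner of the open query have total weight $\beta_i$. Any other player $i$ has $b-\beta_i$ ties at the peak and $\mu_i\le p$. For such a player, Lemma A.1(c) gives
$$\sum_{j\text{ solo for }i}(p-c_{ij})\le(b+1)p-1=p-\sigma.$$
Since $1-\phi(z)\le(p-z)/(p-\sigma)$, these prices have total weight at least $\beta_i-1$. Rivals bid at most $\sigma$ on these queries, so $\phi(c_{ij})=\phi(t_j)$.

At least $2e$ players win an open query. Summing over all players,
$$b|T|\ge\sum_i\beta_i-(n-2e)\ge2m-n(b+1).\qquad∎$$

**Lemma A.3.** *Let $p>1/K$. In every equilibrium:*

*(a) Any $K$ queries have total value at least one. In particular, no player wins more than $K$ queries.*

*(b) Every tied player has a tie below the peak, and has at most two ties.*

*(c) Let $A$ be the set of players that are not tied, and let $M$ be the set of queries that are not tied. There is an injection $\pi:A\to M$ with $\mu_i\le w_{\pi(i)}$. The set $S=M\setminus\pi(A)$ has at least $m-n$ elements, and*
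$$\|t\|_1\ge\sum_{j\in S}w_j+\sum_{i\in A}\big(w_{\pi(i)}-\mu_i\big).\tag{2}$$

*Proof.* Since $Kp>1$, each player has at most $k$ peak bids.

(a) Suppose that the $K$ smallest values sum to less than one, and fix a player. Call a query *blocked* if a rival bids $p$ on it. At least $m-(n-1)k=k+r$ queries are not blocked. Blocked queries have the largest possible value, so some set of $K$ cheapest queries contains at least $\min\{K,k+r\}$ unblocked ones.

For small $\epsilon>0$, the player can bid $\min\{p,w_j+\epsilon\}$ on this set. It wins the unblocked queries alone and gets a share of the rest. This yields $K$ if $r\ge1$, and more than $k$ if $r=0$. So every player has utility above $m/n$, which is impossible.

It follows that any set of at least $K$ queries has average value at least $1/K$. No player can afford $K+1$ such queries.

(b) If no query is tied at the peak, apply Lemma A.1(b). Suppose that $h\ge1$ queries are tied at the peak. Then at most $nk-h$ queries carry a peak bid, so at least $h$ are open. By Lemma A.1(d), $h=1$ and exactly one query is open. These two are the only tied queries, and every player tied at the peak is also tied at the open one.

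(c) By (b), there are at most as many tied queries as tied players. Thus $|M|-|A|\ge m-n$.

Suppose that some query $j$ is tied. Each query in $M$ is missed by some winner of $j$, so by Lemma A.1(a) its value is at least $w_j$. Also $\mu_i\le w_j$ for $i\in A$. Hence any injection works.

Suppose that no query is tied. The sets $J_i$ are then disjoint, and none equals $Q$ because $m>K$. So the sets $Q\setminus J_i$ are nonempty, and any two of them cover $Q$. Hall's theorem gives distinct representatives $\pi(i)\notin J_i$, as required.

To prove (2), let $C_i$ be the sum of the prices of the solo queries of $i$. The price of a solo query is at most its threshold plus the losing bids on it. A query with no winner has $t_j=w_j$. Therefore
$$\|t\|_1\ge\sum_{j\text{ with no winner}}w_j+\sum_i(C_i-\ell_i).$$
For a tied player, (b) and Lemma A.1(b) show that $C_i-\ell_i$ is the total value of its solo queries. For $i\in A$, Lemma A.1(c) and the budget constraint give
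$$C_i-\ell_i\ge1-\mu_i-\ell_i\ge\sum_{j\in J_i}w_j-\mu_i.$$
Hence $\|t\|_1\ge\sum_{j\in M}w_j-\sum_{i\in A}\mu_i$, which is (2). ∎

### Proof of Theorem 4.1

Note that $p\le1/K$ iff $nb>m$.

**Upper bound for $nb>2m$.** Give each player $\min\{b,m\}$ peak bids, dealt cyclically over the queries. Each query receives at least two bids, and the numbers of bids differ by at most one. Every price is $p$, and every player already holds the queries with the fewest rival bids. This is an equilibrium with $T=\emptyset$.

**Upper bound for $m\le nb\le2m$.** Let $D=nb-m$. Take the first $2D$ terms of the sequence $1,\dots,n,1,\dots,n,\dots$ and split them into consecutive pairs. Each pair consists of two distinct players and receives one shared query. Since $2D\le nb$, no player appears more than $b$ times. Give player $i$ enough solo queries, say $\beta_i$, to have $b$ queries in all. This uses $nb-D=m$ queries. Each player bids $p$ on its queries.

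If $\beta_i\ge1$, choose one solo query $g_i$ of $i$, and let player $i+1\pmod n$ bid $\sigma$ on it. Put threshold $p$ on all other solo queries, and threshold zero elsewhere. The numbers $\beta_i$ differ by at most one and sum to $2m-nb$. So there are $\max\{0,2m-n(b+1)\}$ positive thresholds, and a document holds $b$ of them.

Player $i$ earns $(b+\beta_i)/2$. Every query other than $g_i$ has price $p$ for $i$. Among these queries, its own solo queries can pay $1$ and the rest pay at most $1/2$. If $\beta_i=0$, no deviation yields more than $b/2$. If $\beta_i\ge1$, there are two cases.

- If $i$ wins at most $b-1$ queries other than $g_i$, it earns at most $1+(\beta_i-1)+(b-\beta_i)/2$.
- If it wins $b$ of them, it has at most $\sigma$ left for $g_i$, which then pays at most $1/2$. It earns at most $1/2+(\beta_i-1)+(b-\beta_i+1)/2$.

Both bounds equal $(b+\beta_i)/2$, so the profile is an equilibrium.

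**Upper bound for $p>1/K$.** We use the profile of NT with fewer thresholds. Let $D=nK-m=n-r$. If $D\ge2$, arrange $D$ players in a cycle with one shared query per edge; for $D=2$ the two players share two queries. If $D=1$, let two players share one query. Add solo queries until each player has $K$ queries, and let it bid $1/K$ on each.

Put threshold $1/K$ on all solo queries of the tied players, and on all but one solo query of every other player. The remaining thresholds are zero. There are $m-n$ positive thresholds if $D\ge2$, and $m-n+1$ if $D=1$. A document holds $K$ of them.

A tied player earns at least $k$ and faces price $1/K$ everywhere. To earn more than $k$, it must bid exactly $1/K$ on $K$ queries. Then only its own solo queries pay more than $1/2$, so it cannot gain.

Any other player earns $K$, and faces price $1/K$ on all queries but one. To earn more, it must win $K$ of those queries and bid zero on the exceptional one. This yields at most $k+1/2+1/n\le K$.

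**Lower bound for $p\le1/K$.** We may assume $2m>n(b+1)$, which gives $b<m$. In an equilibrium, some player $i$ has utility at most $m/n<b$. Suppose that it has no tie at the peak, so that no rival bids $p$ on $J_i$. If $|J_i|\ge b$, it earns $b$ by bidding $p$ on $b$ of these queries. If $|J_i|<b$, it earns more than $|J_i|$ by bidding $p$ on $J_i$ and on one more query. Both deviations are profitable. Hence there is a tie at the peak, and Lemma A.2 applies.

**Lower bound for $p>1/K$.** Take $A$, $M$, $\pi$ and $S$ from Lemma A.3. A query of value zero is tied among all players. So the values in $S$ are positive, and (2) gives $|T|\ge1$. This settles the cases in which the claimed formula equals one.

In all other cases $m-n\ge K$. Then $|S|\ge K$, and Lemma A.3 gives
$$|T|\ge\|t\|_1\ge\sum_{j\in S}w_j\ge\frac{|S|}K\ge\frac{m-n}K.$$
This proves the bound for $r\le n-2$.

For $r=n-1$, it suffices to exclude $\|t\|_1=(m-n)/K$. Suppose that this equality holds. Then $|S|=m-n$, the average value on $S$ is $1/K$, and $\mu_i=w_{\pi(i)}$ for all $i\in A$.

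Some query $j_0\notin S$ has the smallest value in $Q$. If there are ties, take the cheapest tied query. If there are none, some player $i$ fails to win a given cheapest query, and we take $j_0=\pi(i)$.

The set $S\cup\{j_0\}$ has more than $K$ elements and average value at most $1/K$. By Lemma A.3(a), each of its $K$-element subsets has total value exactly one. So all its values equal $1/K$, which is therefore the smallest value in $Q$. No player wins this whole set, so $\mu_i=1/K$ for all $i$. Hence the queries in $\pi(A)$ have value $1/K$, and so do the tied queries, by Lemma A.1(a). Thus every query has value $1/K$.

Each player now wins exactly $K$ queries, since otherwise it could add one. As $nK=m+1$, some query is tied. Every query has a winner, since otherwise a tied player could move its bid there and win alone. So exactly one query is tied, between two players. Then $|S|=(m-1)-(n-2)=m-n+1$, a contradiction. ∎

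### Proof of Corollary 4.2

The equilibria constructed above are optimal unless $r=0$ and $p>1/K$. In that case $m=nk$ with $k\ge2$.

If $p\le1/k$, then $b=k$ and $2m-n(b+1)=m-n$. The construction for $m\le nb\le2m$ gives the upper bound. An optimal equilibrium has no open query, so Lemma A.2 gives the lower bound.

If $p>1/k$, then in an optimal profile each player wins $k$ queries alone, each at value $1/k$. So (2) gives $|T|\ge(m-n)/k$. Conversely, take such a profile and put threshold $1/k$ on $k-1$ queries of each player. To earn more than $k$, a player must win $k$ queries of price $1/k$ and bid zero on its remaining query. This yields at most $(k-1)+1/2+1/n\le k$. The $m-n$ thresholds fit in $\lceil(m-n)/k\rceil$ documents. ∎

## B Omitted Proofs from Section 5

We use the terms "claim" and "free" for all parameters, always relative to the bid $\rho$.

**Lemma B.1.** *Let $p>1/K$ and $r\ge1$, and use the uniform corpus. The best-response utility of a player with $x$ free queries is*
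$$v(x)=\begin{cases}K,&x\ge K,\\ k+\tfrac12,&x=k,\\ k,&x\le k-1.\end{cases}$$
*The considerate response exists and attains it. For $x\ge k$, every best response bids $\rho$ on $\min\{x,K\}$ free queries, and adds one two-way tie if $x=k$. Every equilibrium is optimal.*

*Proof.* A player who wins at most $k$ queries earns at most $k$. A player who wins $K$ queries bids exactly $\rho$ on each, and earns at most $(K+\min\{x,K\})/2$. This gives the upper bound and the form of the best responses.

Let $x\le k$, and remove the player. The rivals' utilities then sum to $m-x=(n-1)k+(r+k-x)$, and each is at most $K$. So at least $r+k-x\ge K-x$ rivals earn more than $k$. Such a rival wins $K$ queries with bids $\rho$, at least $k$ of them alone, and is therefore secure. Hence the considerate response exists. It earns $v(x)$; when $x\le k-2$ it makes only $k$ claims, which leaves budget for outbidding.

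Suppose that an equilibrium leaves a query unclaimed. No query is claimed twice, since a tied or losing claim could be moved to the unclaimed query. As $m<nK$, some player earns less than $K$. It earns at least $k$, so it claims $k$ free queries. Counting the unclaimed query, it has $x\ge K$, a contradiction. ∎

### Proof of Theorem 5.1

**The size of a convergent corpus.** Suppose that $t_j<\rho$ for some $j$, and start from the all-zero profile. While all bids on $j$ are below $\rho$, a best response that bids at least $\rho$ on $j$ can lower this bid into the interval $(c_{ij},\rho)$ and keep its utility. So there is a maximal path along which $w_j<\rho$. This path is infinite or ends in an equilibrium that is not optimal.

Hence a convergent corpus has $t_j\ge\rho$ for all $j$. A document has at most $\kappa$ entries of this size, so $|T|\ge\lceil m/\kappa\rceil$.

**Impossibility.** Let $p>1/K$, $1\le r\le n-2$ and $m\ne2n-2$. Suppose that a corpus is convergent, and let $C=\{j:t_j=\rho\}$. In an optimal equilibrium some player wins $K$ queries, each with a bid of exactly $\rho$. So $|C|\ge K$.

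Suppose first that $|C|\le(n-2)K+2k-1$. Fix $R\subset C$ with $|R|=k$. Let players $3,\dots,n$ bid $\rho$ on queries in $C\setminus R$, leaving at most $k-1$ of them unclaimed. Choose a sequence
$$\rho<z_0<z_1<\dots<\min\{p,1/k\}.$$
Initially player 1 bids $z_0$ on all of $R$, and player 2 bids nothing. The two then alternate, with the mover at step $l$ bidding $z_l$ on all of $R$.

Each step raises the mover's utility from $0$ to $k$. To earn more, the mover would have to win $K$ queries with bids $\rho$. These lie in $C\setminus R$, and at most $k-1$ of them are free, so they pay at most $k$. Thus every step is a best response, and the path is infinite.

Now suppose that $|C|\ge(n-2)K+2k$. Since $m=(n-2)K+2k+(r-n+2)$, we have $r=n-2$ and $C=Q$. Also $k\ge2$, because $m\ne2n-2$. Let players $3,\dots,n$ claim disjoint sets of $K$ queries, and let $F$ consist of the other $2k$ queries.

Consider any such profile in which player 1 claims $K$ queries of $F$ and player 2 earns less than $k$. By Lemma B.1, the following are best-response steps.

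1. Player 2 bids $\rho$ on its $k-1$ free queries and outbids player 1 on one query. It earns $k$.
2. Player 1 keeps its other $k$ queries and ties with one of the bids $\rho$ of player 2. It earns $k+1/2$.

Player 1 again claims $K$ queries of $F$, and player 2 earns $k-1/2$. So these steps repeat forever.

It remains to analyze the uniform corpus in the positive cases.

**The case $p\le1/\lceil m/n\rceil$.** Here $\rho=p$. Let $b'=\min\{b,m\}$, so that $nb'\ge m$. The *load* of a query is its number of claims. A best response claims $b'$ queries with the fewest rival claims. If an equilibrium left a query unclaimed, another query would have load at least two, and one of its claims could move profitably. So every equilibrium is optimal.

Define
$$\Phi=\sum_j\binom{\mathrm{load}(j)}2+n\cdot(\text{number of unused claims}),$$
where each player has $b'$ claims available. Then $0\le\Phi\le n^2b'$. List the numbers of rival claims on the mover's queries in increasing order, writing $n$ for an unused claim. A step weakly lowers every entry of this list and strictly lowers one. The change in $\Phi$ equals the change in the sum of the list. So a path has at most $n^2b'$ steps.

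Now let $nb<2m$, so that $b'=b$. Call a step *light* if afterwards all the mover's queries have load at most two.

Consider the initial run of light steps. A player who has moved in this run keeps all its loads at most two. It can improve only if it shares a query while another query is unclaimed. But if a step leaves a query unclaimed, the mover had more than $b$ free queries. It then took only free queries, and some query was also unclaimed before the step. By backward induction, while an unclaimed query remains, no player who has moved shares a query. So no player moves twice up to and including the first step that is not light. These are at most $n$ steps.

After a step that is not light, the mover holds every query with at most one rival claim. So all queries are claimed, and the set $Z$ of queries with load one has size less than $b$. From then on all queries stay claimed, and $Z\ne\emptyset$ because $nb<2m$.

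Each later mover keeps its own queries in $Z$ and takes as many queries with exactly one rival claim as it can. So $|Z|$ never rises. Suppose that $|Z|$ is unchanged by a step. Since the step is profitable, the new set contains a query with at least two rival claims. The mover then holds all queries with at most one rival claim, both before and after the step, and in particular it holds all of $Z$. Consecutive movers are distinct, so this cannot happen twice in a row. At most $2b$ further steps are therefore possible.

**The case $p>1/k$ and $r=0$.** Here $\rho=1/k$, and every player always has at least $k$ free queries. A best response claims $k$ of them. It earns the maximum utility $k$ and harms nobody. So each player moves at most once, and in equilibrium all queries are won.

In the two remaining cases, Lemma B.1 shows that every equilibrium is optimal. A step with $x\ge K$ earns the maximum utility and harms nobody. So no player moves twice up to and including the first step with $x\le k$. We bound the number of steps after that one.

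**The case $p>1/K$ and $r=n-1$.** We always have $x\ge m-(n-1)K=k$. If $x=k$, the rivals claim disjoint sets of $K$ queries. After the step, two players have $k$ free queries and utility $k+1/2$, and all others have utility $K$. This is an equilibrium.

**The case $p>1/2$ and $m=2n-2$.** Here $k=1$ and $v(x)=1+x/2$ for $x\le2$. Call a profile *paired* if every player claims two queries and every load is one or two. In a paired profile each player earns $v(x)$, so the profile is an equilibrium. Counting claims shows that a step with $x\le1$ is of one of three kinds.

1. *We have $x=1$, and every rival claims two queries.* The resulting profile is paired.
2. *We have $x=0$.* The rivals claim disjoint pairs. If the mover makes two ties, the result is paired. Otherwise it outbids one rival, and only that rival can improve. The rival has $x=1$ and ties with a third player. Now only the original mover can improve, by a step of the first kind.
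3. *We have $x=1$, the rivals' claims are disjoint, and one rival claims a single query.* After the step, every player except that rival earns $v(x)$. A step by that rival is of the first or second kind.

So at most three steps follow the first step with $x\le1$. ∎

### Proof of Theorem 5.2

Optimality of equilibria is part of Lemma B.1. Let $y_i$ be the number of queries claimed by $i$ and by nobody else. Call a step *outbidding* if $x\le k-2$. Considerate play has three properties.

1. *No step takes $y_i$ below $\min\{y_i,k-1\}$.* The mover's own count does not fall. A rival is contested on at most one query, and only if it is secure.
2. *A query claimed by a player who has already moved has at most two claimants.* Every claim placed in a step joins at most one other claim.
3. *Only a player's first step can be outbidding.* After a step that is not outbidding, $y_i\ge k-1$ holds forever, by the first property. After an outbidding step, the player has only $k$ claims, so it is not secure and is not contested. It keeps utility $k$, and its next step requires $x\ge k$.

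A step with $x\le K$ leaves every query claimed. A step with $x>K$ earns the maximum utility and harms nobody. So no player moves twice until the path reaches a profile $s^*$ in which all queries are claimed. If it never does, it has at most $n$ steps. From $s^*$ onward all queries remain claimed, and the mover $i$ has $x=y_i$.

From $s^*$ onward, consider
$$P=nK-\sum_i|J_i|\ge0.$$
At $s^*$ we have $P\le nK-m$.

A step that is not outbidding gives the mover $K$ wins and removes no win from a rival. So it does not raise $P$. If the mover has moved before, the step lowers $P$. Indeed, the mover has $x\ge k-1$ by the third property. Had it already won $K$ queries, the second property would give it utility $x+(K-x)/2=v(x)$, and it would not have moved.

An outbidding step by $i$ costs the mover at most one win, and costs its rivals $k-x$ wins. So it raises $P$ by at most $K-x$. Since $x\le k-2$, the first property gives $x\ge y_i(s^*)$.

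At $s^*$ there are at most $nK$ claims, and they cover all $m$ queries. Hence $\sum_iy_i(s^*)\ge2m-nK$. Each player outbids at most once, so the total increase of $P$ is at most
$$\sum_i\big(K-y_i(s^*)\big)\le2(nK-m).$$

At most $3(nK-m)$ steps are therefore made by players who have moved before. The path has at most $n+3(nK-m)=n+3(n-r)<4n$ steps. ∎
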